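\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\minpoly}{minpoly}
\DeclareMathOperator{\adj}{adj}

\title[Gcds and minimal polynomials without lucky primes]{Deterministic gcds and minimal polynomials over the integers without lucky primes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Chinese remaindering of a gcd or of a minimal polynomial requires a bound on the coefficients, and it also requires lucky primes. We remove the second requirement. For every fixed $\epsilon>0$, the gcd of two integer polynomials of degree at most $n$ with $\tau$-bit coefficients is computed deterministically in $O((n^2+n\tau)^{1+\epsilon})$ bit operations on a random access machine, and so is the squarefree factorization. Such a cost was known only for randomized algorithms, the deterministic bound being $\Ot(n^2\tau)$. As an application, the minimal polynomial of an $n\times n$ integer matrix with entries bounded by $B\ge2$ is obtained from computations modulo $O(n\log(nB))$ bits of primes, which may all be unlucky, and $O((n^2\log B)^{1+\epsilon})$ further bit operations.
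\end{abstract}
\maketitle

\section{Introduction}
Dumas \cite{Dumas} bounds the coefficients of the characteristic and minimal polynomials of an integer matrix in order to know how many primes a deterministic Chinese remaindering needs. For the characteristic polynomial such a bound settles the question. For the minimal polynomial it does not, because the degree drops modulo some \emph{unlucky} primes \cite{DSV}. The reason is that this polynomial is defined by a gcd. For the symmetric matrices $AA^t$ used in \cite{DSV,Dumas}, it is $C/\gcd(C,C')$, where $C$ is the characteristic polynomial.

Unlucky primes can be far more numerous than the primes required by the coefficient bound. For instance, let $f=\prod_{i=1}^n(x-i)$ and $g=f+\sum_iM_if/(x-i)$, with $1\le M_i\le2^\tau$ and $\tau\ge n\log_2n$. These polynomials are coprime and have $O(\tau)$-bit coefficients. They have a common root modulo every prime factor of $M_1\cdots M_n$, and this product can contain all the primes up to a constant times $n\tau$. All these primes are then unlucky for $\gcd(f,g)$, and for the minimal polynomial of the direct sum of the two companion matrices.

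This explains a long-standing gap for gcds of polynomials of degree $n$ with $\tau$-bit coefficients. With random primes, the modular algorithm \cite{Brown} has expected cost $\Ot(n^2+n\tau)$, where $\Ot$ hides logarithmic factors; see \cite[Chapters 6 and 11]{GG} and also \cite{Sch88}. The best deterministic bound, to our knowledge, is the $\Ot(n^2\tau)$ of fast subresultants \cite{Reischert}. The lack of a deterministic quasi-linear algorithm is recorded by Harvey and Hittmeir \cite[Remark A.10]{HH}, and again in November 2026 by Feng and Nir \cite{FN}, who find integer roots without computing a squarefree part.

We close this gap up to an arbitrarily small $\epsilon$ in the exponent. There are two results. The first is a \emph{deterministic gcd algorithm} with bit cost $O((n^2+n\tau)^{1+\epsilon})$ on a random access machine (Theorem \ref{thm:gcd}). When $\tau$ is about $n$, as for characteristic polynomials, the exponent falls from $3$ to $2+\epsilon$, for an input of $n^2$ bits. The second is a \emph{deterministic reconstruction of the minimal polynomial} from primes that need not be lucky (Theorem \ref{thm:min}).

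The algorithm keeps a single prime $p$ and changes the two polynomials until $p$ becomes lucky. To do so it finds combinations of $f$ and $g$ that are divisible by a high power $p^t$, and divides by $p^t$. As $t$ can be of order $n\tau$, up to logarithms, merely writing the multipliers would cost about $n^2\tau$. We handle them only through the leading digits of their real coefficients, and through their residues modulo polynomials of low degree.

Several ingredients are borrowed. Reaching a remote precision by repeated powering, while keeping few digits, is the idea of Storjohann's high-order lifting \cite{Sto03}. Lemma \ref{lem:KU} is the evaluation technique of Kedlaya and Umans \cite{KU}, which Villard \cite{Villard} has applied, with randomization, to coprime bivariate polynomials over finite fields. Lemma \ref{lem:ann} adapts the half-gcd of Moroz and Schost \cite{MS}. We prove both lemmas in the forms that we need.

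\section{Two computational tools}
\subsection{Conventions}
We write $\|u\|$ for the sum of the absolute values of the coefficients of $u$, and $\bar u$ for its reduction modulo $p$. The ring of $p$-adic integers is $\Z_p$. Costs are bit operations on a random access machine.

We freely use the deterministic softly linear algorithms of \cite{GG} for arithmetic, for gcds in $\Z$ and $\F_p[x]$, for Pad\'e approximation over $\F_p$, and for evaluation, interpolation, Chinese remaindering and Hensel lifting. In Hensel lifting only one factor has to be monic, since one divides only by that factor.

Until the end of Section \ref{sec:lucky} we assume $n\ge2$ and $\tau\ge n\log_2(2n)$, and we put $S=n\tau$. We fix an integer $m\ge1$ and set
\[ d=\lceil S^{1/m}\rceil. \]
Constants in $O(\cdot)$ may depend on $m$, and $S$ is large in terms of $m$. We write $O^*(X)$ for $O(d^cX)$, where $c$ is an \emph{absolute} constant. Every fixed power of $\log S$ is $O(d)$, hence $O^*(1)$. All degrees and bit lengths actually handled are $S^{O(1)}$. Our goal is a cost $O^*(S)$, which is $O(S^{1+\epsilon})$ when $m$ is large enough.

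\subsection{Evaluating many monomials at once}
\begin{lemma}\label{lem:KU}
Let $r=O(1)$ and $1\le\nu,\lambda\le S^{O(1)}$.
\begin{enumerate}
\item[(a)] Let $P\in\Z[z_1,\dots,z_r]$ have partial degrees less than $d$ and coefficients bounded by $S^{O(1)}$. After a preprocessing of $P$ of cost $O^*(d^r)$, one can compute $P(v_1,\dots,v_r)$ exactly at cost $O^*(\nu\lambda)$, for any $v_i\in\Q[x]$ of degree at most $\nu$. Here each $v_i$ is given as an integer polynomial divided by an integer, all these integers having at most $\lambda$ bits.
\item[(b)] Let $v_1,\dots,v_r\in\R[x]$ have degree at most $\nu$ and norm at most $2^\lambda$. Let $\phi$ be a real linear form with $|\phi(x^i)|\le2^\lambda$ for $i\le rd\nu$. Suppose that these data are given within $2^{-d^2\lambda}$. Then all the numbers $\phi(v_1^{e_1}\cdots v_r^{e_r})$, $0\le e_i<d$, can be computed modulo $1$, within $2^{-d}$, at total cost $O^*(\nu\lambda+d^r)$.
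\end{enumerate}
\end{lemma}
\begin{proof}
(a) For each prime $\varpi$ up to a suitable $O(d\log S)$, tabulate $P$ on $\F_\varpi^r$, one variable at a time. This costs $O^*(d^r)$. The value of $P$ at an integer point with coordinates $S^{O(1)}$ has $O(d\log S)$ bits. Table lookups and Chinese remaindering thus give it at cost $O^*(1)$.

Let $D$ be the product of the denominators of the $v_i$. Then $D^dP(v_1,\dots,v_r)$ is an integer polynomial of degree at most $rd\nu$ with $O^*(\lambda)$-bit coefficients. We recover it from $O^*(\lambda)$ primes $\pi>rd\nu$ not dividing $D$. Modulo each $\pi$, we evaluate the $v_i$ at $0,\dots,rd\nu$, lift these values to $[0,\pi)$, evaluate $P$ by lookups, and interpolate.

(b) Write the given approximations in binary. This gives Laurent polynomials $V_0,\dots,V_r$ in $x,y$, with coefficients $0,\pm1$, such that $V_i(x,2)$ approximates $v_i$ for $i\ge1$, and $V_0(x,2)$ approximates $\sum_{i\le rd\nu}\phi(x^i)x^{-i}$. Put $V^e=V_1^{e_1}\cdots V_r^{e_r}$, and let $\psi_l(U)$ be the coefficient of $x^0y^l$ in $V_0U$. The number that we want differs from $\sum_l2^l\psi_l(V^e)$ by at most $S^{O(1)}2^{O(d\lambda)-d^2\lambda}\le2^{-d-1}$. The terms with $l\ge0$ are integers. Since $\|V_0V^e\|\le S^{O(d)}$, the terms with $l<-d^2$ contribute at most $2^{-d-1}$. It is thus enough to compute the integers $\psi_l(V^e)$ for $d^2$ values of $l$, and to do so modulo $O^*(1)$ primes.

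Fix $l$. After Kronecker substitution, $\psi_l$ is a linear form on univariate Laurent polynomials with $\Delta=O^*(\nu\lambda)$ consecutive exponents. Modulo a prime $\pi>\Delta$ we can write $\psi_l(U)=\sum_{\alpha=1}^\Delta c_\alpha U(\alpha)$. The $c_\alpha$ solve a transposed Vandermonde system, which takes softly linear time \cite{KL}. Lift the $c_\alpha$ and the $V_i(\alpha)$ to $[0,\pi)$. The integers $\sum_\alpha c_\alpha\prod_iV_i(\alpha)^{e_i}$ have $O(d\log S)$ bits, so they are determined modulo the primes $\varpi$ above. For each $\varpi$, add up the weights $c_\alpha$ that fall on each point of $\F_\varpi^r$. Then form the $d^r$ weighted power sums, one variable at a time. This costs $O^*(\Delta+d^r)$.
\end{proof}

\subsection{Annihilators modulo a prime power}
\begin{lemma}\label{lem:ann}
Let $p$ be a prime and $t\ge1$. Let $Q\in\Z[x]$ be monic of degree $K$ and let $\deg c<K$, both being given modulo $p^t$. Put
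\[ I=\{u\in\Z_p[x]:uc\in(Q,p^t)\}. \]
At cost $\Ot(Kt\log p)$ one can compute $u_1,u_2$ of degree less than $K$ with $I=(Q,p^t,u_1,u_2)$, and a monic $q\in I$ such that $\bar q$ divides $\bar u$ for all $u\in I$.
\end{lemma}
\begin{proof}
We may assume $K\ge1$. Let $\cO$ be obtained from $\Z_p[x]$ by inverting all polynomials whose reduction is coprime to $\bar Q$. Then $p$ and $Q$ lie in the Jacobson radical of $\cO$, the ring $\cO/p$ is a domain, and $\cO/Q=\Z_p[x]/Q$. Put
\[ \Sigma_t(F,G)=\{(u,v)\in\cO^2:uF+vG\in p^t\cO\}. \]
Call $(F,G)$ reduced if $F$ is monic, $\bar F\mid\bar Q$ and $\deg G<\deg F$. For a reduced pair we compute a $2\times2$ matrix whose rows generate $\Sigma_t(F,G)$. Its entries will be polynomials of degree at most $2K$ with coefficients in $[0,p^{t+1})$.

For $t=1$, the extended Euclidean algorithm gives a matrix of $\mathrm{GL}_2(\F_p[x])$ that sends the column $(\bar F,\bar G)$ to $(\gcd(\bar F,\bar G),0)$. A lift $T$ of it is invertible over $\cO$, and $\mathrm{diag}(p,1)\,T$ is a solution.

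For $t>1$, split $t=t_1+t_2$ evenly and compute a solution $U_1$ for $t_1$. Let $(F_1,G_1)$ be the image of $(F,G)$ under $p^{-t_1}U_1$. It is a pair of integer polynomials, and
\[ \Sigma_t(F,G)=\Sigma_{t_2}(F_1,G_1)\,U_1. \]
As $(p^{t_1},0)\in\Sigma_{t_1}(F,G)$, we have $F\in(F_1,G_1)\cO$. Hence $\gamma=\gcd(\bar F_1,\bar G_1)$ is nonzero, and it is the product of $\gamma_0=\gcd(\gamma,\bar F)$ by a polynomial coprime to $\bar Q$. A lifted Euclidean matrix $T$ sends $(F_1,G_1)$ to a pair $(F_2,G_2)$ with $\bar F_2=\gamma$. Hensel lifting and division give
\[ F_2\equiv XF_3,\qquad G_2\equiv YF_3+G_3\pmod{p^{t_2}}, \]
where $(F_3,G_3)$ is reduced, $\bar F_3=\gamma_0$, and $X$ is a unit of $\cO$. If $U_2$ is a solution for $(F_3,G_3)$ and $t_2$, then the rows of
\[ U_2\begin{pmatrix}1&0\\-Y&X\end{pmatrix}T\,U_1 \]
generate $\Sigma_t(F,G)$. They have degree $O(K)$.

By Nakayama's lemma we may change each row $(u,v)$ by an element of $(p,Q)\Sigma_t(F,G)$. This module contains $Q\cdot(G,-F)$, $p^tQ\,\cO^2$ and $p^{t+1}\cO^2$. With the first we get $\deg v<2K$. Then $uF\equiv-vG\pmod{p^t}$ shows that the coefficients of $u$ in degrees at least $2K$ are multiples of $p^t$, and we remove them with the second. With the third we reduce modulo $p^{t+1}$. Apart from the two recursive calls the cost is $\Ot(Kt\log p)$, so the total cost is of the same order.

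Now take $(F,G)=(Q,c)$. The entries of the second column, reduced modulo $Q$, are suitable $u_1,u_2$. The Euclidean algorithm gives $u\in I$ with $\bar u=\gcd(\bar Q,\bar u_1,\bar u_2)$. Hensel lifting gives $u\equiv Xq\pmod{p^t}$ with $q$ monic and $\bar X=1$. Since $X$ is invertible modulo $p^t$, we have $q\in I$.
\end{proof}

\section{Bound on the excess of the modular gcd}
\subsection{Prepared pairs}
Let $p>n+1$ be a prime with $p=O(\tau)$. Consider the following conditions on $f,g\in\Z[x]$, where $f_n$ is the leading coefficient of $f$.
\begin{enumerate}
\item[(P1)] $\deg f=n>\deg g$, $\ p\nmid f_n$, $\ \|f\|<2|f_n|$, and $\|f\|,\|g\|\le2^{O(\tau)}$.
\item[(P2)] $s=\gcd(\bar f,\bar g)$ is coprime to $\bar f/s$.
\end{enumerate}
We call the pair \emph{prepared} if both hold. By (P1), all the complex roots of $f$ lie in the unit disc.

We use the following remark several times. If $A,B,C\in\F_p[x]$ have degree at most $n$ and $A\ne0$, then
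\begin{equation}\label{eq:mu}
\gcd(A,B+\mu C)=\gcd(A,B,C)\quad\text{for some }\mu\in\{1,\dots,n+1\}.
\end{equation}
Indeed, once $A,B,C$ are divided by their gcd, each irreducible factor of $A$ excludes at most one $\mu$. Trying all the values costs $O^*(n^2)\le O^*(S)$.

\begin{lemma}\label{lem:prep}
\begin{enumerate}
\item[(a)] At cost $O^*(S)$, a pair satisfying {\rm(P1)} can be replaced by a prepared pair with the same gcd over $\Q$ and the same gcd modulo $p$.
\item[(b)] Let $n=\deg f\ge\deg g$, with coefficients bounded by $2^\tau$. At cost $O^*(S)$, the computation of $\gcd(f,g)$ over $\Q$ reduces to the case of a pair prepared at some prime $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply \eqref{eq:mu} to $s$, $\bar g/s$ and $\bar f/s$. Take $\kappa\equiv\mu\pmod p$ with $\|g\|<\kappa\le\|g\|+p$. Then $(\kappa f+g,g)$ satisfies (P2). It satisfies (P1) because $\|\kappa f+g\|\le\kappa(2|f_n|-1)+\|g\|<2\kappa|f_n|$.

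(b) Let $R=16n^2$, and let $M$ be the maximum of $|f|$ on $[-R,R]$. Markov's inequality gives $|f^{(j)}|\le M/16^j$ on this interval. Bernstein's inequality bounds the derivative of $\alpha\mapsto f(R\cos\alpha)$ by $nM$. For $0\le i\le8n$ take an integer of $[-R,R]$ within $1$ of $R\cos(i\pi/8n)$, and let $x_0$ be the one at which $|f|$ is largest. Then $|f(x_0)|\ge M(1-\pi/16-1/16)\ge M/2$. Put
\[ f^*=x^nf(x_0+1/x),\qquad g^*=f(x_0)\,x^ng(x_0+1/x)-g(x_0)f^*. \]
The leading coefficient of $f^*$ is $f(x_0)$, and its other coefficients add up to at most $M/15$ in absolute value. By Chebyshev's estimate there is a prime $p>n+1$ with $p=O(\tau)$ and $p\nmid f(x_0)$; a sieve and a remainder tree find it. Thus $(f^*,g^*)$ satisfies (P1), and (a) applies. Since $f^*(0)\ne0$, the gcd of this pair is $x^{\deg h}h(x_0+1/x)$, where $h=\gcd(f,g)$. A reversal and a Taylor shift recover $h$.
\end{proof}

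\subsection{Hadamard's bound on the torsion}
Let $(f,g)$ be prepared, and let $h$ be its monic gcd over $\Q$. By (P2), $s$ lifts to a monic factor $\tilde s$ of $f$ in $\Z_p[x]$, and
\[ \Z_p[x]/f=\cB\times\cB',\qquad\cB=\Z_p[x]/\tilde s,\qquad\cB'=\Z_p[x]/(f/\tilde s). \]
The image of $g$ is divisible by $p$ in $\cB$ and is a unit in $\cB'$. As $p\nmid f_n$, we have $h\in\Z_p[x]$ and $\bar h\mid s$, so $h$ divides $\tilde s$. We call $\deg s-\deg h$ the \emph{excess} of the pair. The prime $p$ is lucky when the excess is zero.

\begin{lemma}\label{lem:had}
As a $\Z_p$-module, $\cB/g\cB\simeq\Z_p^{\deg h}\oplus\bigoplus_i\Z/p^{\sigma_i}$, with
\[ \sum_i\sigma_i\le H:=S+n\log_2\bigl(\|f\|\max(1,\|g\|)\bigr)=O(S). \]
\end{lemma}
\begin{proof}
This module is $\Z_p[x]/(f,g)$. It is the quotient of the polynomials of degree less than $2n$ by the span of the $x^if$ and $x^ig$, $0\le i<n$. The corresponding integer matrix has corank $\deg h$. Every minor of order $2n-\deg h$ is divisible by $p^{\sum\sigma_i}$, and Hadamard's bound applies to a nonzero one.
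\end{proof}
At most $H/t$ of the $\sigma_i$ can reach $t$. Working modulo $p^t$ should therefore bring the excess down to $H/t$. If the excess is at most $k$, we shall take $t$ close to $dH/k$. We can then afford polynomials of degree $O(k)$ modulo $p^t$, but not polynomials of degree $n$.

\section{Reaching a high power of $p$ with small polynomials}\label{sec:deep}
In this section $(f,g)$ is prepared, $s\ne1$, and $k$ is an integer with $1\le k\le n$. Let $d^\beta$ be the least power of $d$ that is at least $dH/k$. Then
\begin{equation}\label{eq:beta}
1\le\beta\le m+2,\qquad kd^\beta\le d^2H=O^*(S).
\end{equation}
We put $L=2^{\beta+1}k$, so that $L=O(k)$.

\subsection{Small multipliers with large denominators}
By (P1), no step of a division by $f$ increases the norm. Hence $\|u\bmod f\|\le\|u\|$ for $u\in\R[x]$. For a real or $p$-adic polynomial $u$, let $\ell(u)$ be the coefficient of $x^{n-1}$ in $u\bmod f$. If $\deg u<n$, then $f_nu/f=\sum_{i\ge1}\ell(x^{i-1}u)x^{-i}$. In particular the coefficients of $f_n/f$ are at most $1$ in absolute value. Newton's iteration for $\nu$ of them loses only $O(\log^2\nu)$ bits, so numerical division by $f$ takes softly linear time (see \cite{Sch82}).

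Let $\zeta_i$ be the quotient of $f$ by $x^i$. Multiplying the series above by $f$ and taking polynomial parts gives
\begin{equation}\label{eq:zeta}
u=f_n^{-1}\sum_{i=1}^n\ell(x^{i-1}u)\,\zeta_i\qquad(\deg u<n).
\end{equation}
Let $\Gamma=\sum_{i=1}^n\Z\zeta_i$, and let $\cR$ be the subring of $\Z[x]$ generated by $\Gamma$. Its image modulo $f$ is the order that Birch and Merriman attach to $f$ \cite{BM}. We need three properties.
\begin{enumerate}
\item[(R1)] \emph{If $w\in\cR$, then $gw\bmod f$ has integer coefficients.} Indeed, let $G\in\Z[x]$ have degree less than $n$. Divide by $x^i$ to get $f=x^i\zeta_i+F_0$ and $G=x^iG_1+G_0$. Then $\zeta_iG-fG_1=\zeta_iG_0-F_0G_1$ is an integer polynomial of degree less than $n$.
\item[(R2)] \emph{For $u\in\R[x]$ one can find $\rho\in\Gamma$ with $\|(u-\rho)\bmod f\|\le n\|f\|$.} It suffices to replace each coordinate \eqref{eq:zeta} of $u\bmod f$ by an integer within $1$ of it.
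\item[(R3)] \emph{Every polynomial of degree less than $n$ over $\F_p$ lifts to an element of $\Gamma$ of norm at most $np\|f\|$.} This is \eqref{eq:zeta} modulo $p$.
\end{enumerate}
The computations in (R2) and (R3) are divisions by $f$ and multiplications.

Let $E\in\Gamma$ lift $\bar f/s$ as in (R3). For $b<\beta$ we define
\[ w_0=E/p,\qquad w_{b+1}=w_b^d-\rho_b, \]
where $\rho_b\in\Gamma$ is given by (R2) applied to $w_b^d$. These elements of $\cR[1/p]$ are never expanded. They have the following properties.
\begin{enumerate}
\item[(W1)] $\|w_b\bmod f\|\le2^{O(\tau)}$ and $\|\rho_b\|\le2^{O(d\tau)}$.
\item[(W2)] The image of $w_b$ in $\cB'[1/p]$ lies in $\cB'$, because the image of $E$ lies in $p\cB'$.
\item[(W3)] $\theta_b=p^{d^b}w_b$ is an integer polynomial, and $\bar\theta_b$ is coprime to $s$. Indeed, $\theta_0=E$ and $\theta_{b+1}=\theta_b^d-p^{d^{b+1}}\rho_b$.
\end{enumerate}
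Each numerical powering modulo $f$ loses $O(d\tau)$ bits. So at cost $O^*(S)$ we compute the $\rho_b$ exactly, and the $w_b\bmod f$ with any prescribed precision of $O(d^2\tau)$ bits.

We also need substitutes in $\cR$ for the powers of $x$. If $d^i<L$, then $x^{d^i}$ is a product of $O(1)$ monomials of degree less than $n$. By (R3) it is congruent modulo $p$ to some $\eta_i\in\cR$ of degree $O(n)$ and norm $2^{O(\tau)}$. For $j=\sum j_id^i<L$ and $e=\sum e_bd^b<d^\beta$, written in base $d$, we put
\[ \xi_j=\prod_i\eta_i^{j_i},\qquad w^{[e]}=\prod_bw_b^{e_b}. \]
Thus $\xi_j\equiv x^j\pmod p$, and $p^ew^{[e]}=\prod_b\theta_b^{e_b}$ has integer coefficients.

\begin{lemma}\label{lem:res}
After a preprocessing of cost $O^*(S)$, the residues of all the $\theta_b$ and $\eta_i$ modulo $(q,p^t)$ can be computed at cost $O^*(kt)$, for any $1\le t\le d^\beta$ and any monic $q$ of degree $O(k)$ given modulo $p^t$.
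\end{lemma}
\begin{proof}
Each of $E,\rho_b,\eta_i$ has degree $O(n)$ and $O(d\tau)$-bit coefficients. Write the exponents of $x$ and the positions of the bits in base $d$. The polynomial then takes the form $P(x,x^d,\dots;2,2^d,\dots)$, where $P$ has coefficients $0,\pm1$, partial degrees less than $d$, and $r$ variables with $d^r=O^*(S)$. Preprocess $P$ by Lemma \ref{lem:KU}(a). Given $q$ and $t$, compute the residues of the $x^{d^i}$ and $2^{d^i}$ by repeated squaring, substitute them in $P$, and reduce. The recurrence in (W3) then gives the $\theta_b$.
\end{proof}

\subsection{Recovering a recurrent sequence from leading digits}
For a $\Z_p$-linear map $\Psi:\Z_p[x]\to\Z_p$, put $(u\Psi)(v)=\Psi(uv)$. We call $\Psi$ a \emph{form of order at most $K$} if $q\Psi=0$ for some monic $q$ of degree at most $K$ such that $\bar q$ divides a power of $s$. We represent it by the fraction
\[ \sum_{j\ge0}\Psi(x^j)x^{-j-1}=c/q,\qquad\deg c<\deg q. \]
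Then $u\Psi$ is represented by $(uc\bmod q)/q$, and $\Psi\equiv0\pmod{p^t}$ means that $c\equiv0\pmod{p^t}$. The order of a sum is at most the sum of the orders. By (W3), each $\theta_b$ acts invertibly on forms.

An \emph{approximation modulo $p^t$} of a form of order at most $K$ is a congruent form, also of order at most $K$, whose numerator and denominator have integer coefficients in $[0,p^t)$. Suppose that we know a form $c/Q$ of order $O(K)$ that is congruent to $\Psi$ modulo $p^t$. The ideal $I$ of Lemma \ref{lem:ann} contains the denominator of $\Psi$. Hence the polynomial $q$ of that lemma has degree at most $K$, and $\bar q$ divides a power of $s$. If $c'$ is the quotient of $qc$ by $Q$, reduced modulo $p^t$, then $c'/q$ is an approximation of $\Psi$. We call this step \emph{compression}. It costs $O^*(Kt)$.

We extend forms $\Q_p$-linearly and identify $\Q_p/\Z_p$ with the subgroup $\Z[1/p]/\Z$ of $\R/\Z$. The \emph{table of level $b$} of $\Psi$ consists of the numbers
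\[ T_\Psi(j,e)=\Psi(\xi_jw^{[e]})/p\ \in\R/\Z,\qquad0\le j<L,\quad0\le e<d^b. \]
Their denominators are large, but a few leading bits of each are enough to recover $\Psi$ modulo $p^{d^b}$.

\begin{lemma}\label{lem:dec}
Let $0\le b\le\beta$, and let $\Psi$ be a form of order at most $2^{\beta-b}k$. Suppose that its table of level $b$ is known within $(\beta-b+1)2^{-d}$. After the preprocessing of Lemma \ref{lem:res}, an approximation of $\Psi$ modulo $p^{d^b}$ can be computed at cost $O^*(kd^b)$.
\end{lemma}
\begin{proof}
For $b=0$ the table holds the $\Psi(x^j)/p$ with an error less than $1/(2p)$. This gives $\Psi(x^j)\bmod p$ for $j<L$. As $L$ is at least twice the order, Pad\'e approximation over $\F_p$ gives the result.

Assume the lemma at level $b$, and put $t=d^b$. Let $\Psi$ have order at most $K=2^{\beta-b-1}k$, with a known table of level $b+1$. Starting from $\hat\Psi=0$, we improve, for $i=0,\dots,d-1$, an approximation $\hat\Psi$ modulo $p^{it}$ into one modulo $p^{(i+1)t}$. By (W3),
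\[ \Psi_i=w_b^i(\Psi-\hat\Psi)=\theta_b^i(\Psi-\hat\Psi)/p^{it} \]
is a form of order at most $2K$. For $e<t$ we have $w_b^iw^{[e]}=w^{[it+e]}$, so
\begin{equation}\label{eq:table}
T_{\Psi_i}(j,e)=T_\Psi(j,it+e)-T_{\hat\Psi}(j,it+e).
\end{equation}

We first compute the table of $\hat\Psi$ of level $b+1$. Let $\hat q$ be the denominator of $\hat\Psi$. The powers of $p$ by which one divides in this table are at most $p^{dt}$. We may therefore replace the $\eta$'s and $\theta$'s by their residues modulo $(\hat q,p^{dt})$, given by Lemma \ref{lem:res}. We may also reduce the values $\hat\Psi(x^j)$ modulo $p^{dt}$; the first $O(dk)$ of them come from a series expansion. Now apply Lemma \ref{lem:KU}(b) to $\phi=\hat\Psi/p$ and to these substitutes for the $\eta$'s and for $w_0,\dots,w_b$. Here $\nu=O(k)$, $\lambda=O^*(t)$ and $d^r\le d^2Lt$. We get the table within $2^{-d}$ at cost $O^*(kt)$.

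By \eqref{eq:table} we then know the table of $\Psi_i$ of level $b$ with the required accuracy. A recursive call gives an approximation $\hat\Psi_i$ modulo $p^t$. The form
\[ \hat\Psi+p^{it}\theta_b^{-i}\hat\Psi_i \]
has order at most $3K$ and is congruent to $\Psi$ modulo $p^{(i+1)t}$. We compute it to this precision with Lemma \ref{lem:res} and compress it, again at cost $O^*(kt)$.

The cost thus satisfies $C(b+1)\le d\,C(b)+O(d^ckd^b)$ and $C(0)=O(d^ck)$, for an absolute constant $c$. Hence $C(b)=O((b+1)d^ckd^b)$.
\end{proof}

\subsection{Expanding in the multipliers}
The next lemma goes the other way, from a residue with a large denominator to a combination of the multipliers.
\begin{lemma}\label{lem:exp}
Let $q$ be monic of degree at most $k$, with $\bar q$ dividing a power of $s$, and put $\cC=\Z_p[x]/q$. Let $b\le\beta$ and $V\in p^{-d^b}\cC/\cC$. After the preprocessing of Lemma \ref{lem:res}, one can compute at cost $O^*(kd^b)$ integers $0\le c_{j,e}<p$ such that
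\[ V\equiv\frac1p\sum_{j<k,\ e<d^b}c_{j,e}\,\xi_jw^{[e]}\pmod{\cC}. \]
\end{lemma}
\begin{proof}
Only the residue of $q$ modulo $p^{d^b}$ matters. For $b=0$ we take the coefficients of $pV$ modulo $p$.

At level $b+1$, put $t=d^b$ and treat $i=d-1,\dots,0$ in turn. At step $i$ the current $V$ lies in $p^{-(i+1)t}\cC$. As $\theta_b$ is a unit of $\cC$, we have $w_b^{-i}V\in p^{-t}\cC$. Expand this element at level $b$, and call the result $P_i$. Then replace $V$ by $V-w_b^iP_i$, which lies in $p^{-it}\cC$. At the end, $\sum_iw_b^iP_i$ is the required expansion.

To update $V$ modulo $\cC$, we use the residues of the $\eta$'s and $\theta$'s modulo $(q,p^{dt})$. We evaluate $pP_i$, as a polynomial in the $\eta$'s and in $w_0,\dots,w_{b-1}$, by Lemma \ref{lem:KU}(a). This costs $O^*(kt)$, including the preprocessing of $pP_i$. The recurrence for the cost is that of Lemma \ref{lem:dec}.
\end{proof}

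\section{Making the prime lucky}\label{sec:lucky}
\begin{lemma}\label{lem:stage}
Let $(f,g)$ be a prepared pair of excess at most $k$, where $1\le k\le n$. At cost $O^*(S)$ one can compute a pair prepared at the same prime, with the same gcd over $\Q$, and of excess at most $k/d$.
\end{lemma}
\begin{proof}
If $s=1$ the excess is already zero. Otherwise we use the constructions of Section \ref{sec:deep}, and put $t=d^\beta$. By \eqref{eq:beta}, a cost $O^*(kt)$ is $O^*(S)$.

Let $\iota$ be the idempotent $(1,0)$ of $\cB\times\cB'$, and define
\[ \Phi(u)=\ell(\iota Egu). \]
The pairing $(u,v)\mapsto\ell(uv)$ is perfect on $\Z_p[x]/f$, since its matrix is antitriangular with ones on the antidiagonal. Moreover $E$ is a unit of $\cB$. Hence, for every $i$,
\begin{equation}\label{eq:ann}
u\Phi\equiv0\pmod{p^i}\iff ug\in p^i\cB.
\end{equation}
As $h$ divides $g$, the polynomial $\tilde s/h$ annihilates $\Phi$. So $\Phi$ is a form of order at most $k$.

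\smallskip\emph{Step 1: computing $\Phi$ modulo $p^t$.}
We cannot afford $\iota$ at this precision, but the table of $\Phi$ does not need it. By (W2), $(1-\iota)gw_0\xi_jw^{[e]}$ is $p$-integral. Therefore
\[ T_\Phi(j,e)\equiv\ell(gw_0\xi_jw^{[e]})\pmod{\Z_p}. \]
By (R1) the right-hand side lies in $\Z[1/p]$, so the table entry is this rational number modulo $1$. It can be approximated over $\R$. We apply Lemma \ref{lem:KU}(b) to the $\eta_i\bmod f$, to the $w_b\bmod f$ with $b<\beta$, and to $\phi(u)=\ell(gw_0u)$. Here $\nu=n$, $\lambda=O(\tau)$ by (W1), and $d^r\le dLt$. This gives the table of level $\beta$ at cost $O^*(S)$. Lemma \ref{lem:dec} then gives an approximation $c/q$ of $\Phi$ modulo $p^t$, with $\deg q\le k$.

\smallskip\emph{Step 2: choosing what to divide.}
Apply Lemma \ref{lem:ann} to $q$ and $c$ modulo $p^{t-1}$. By \eqref{eq:ann}, it gives $u_1,u_2$ such that
\[ \{u:ug\in p^{t-1}\cB\}=(q,p^{t-1},u_1,u_2). \]
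Put $y_i=u_ig/p^{t-1}\in\cB$ and $\cN=\{y\in\cB:p^{t-1}y\in g\cB\}$. The ideal $\cN$ is generated by $qg/p^{t-1}$, $g$, $y_1$ and $y_2$. The first two lie in $p\cB$, since
\begin{equation}\label{eq:small}
qg\in p^t\cB\qquad\text{and}\qquad g\in p\cB.
\end{equation}
So $\cB/(\cN+p\cB)=\F_p[x]/s'$, where $s'=\gcd(s,\bar y_1,\bar y_2)$. On the other hand, $\cB/\cN$ is the quotient of $\cB/g\cB$ by its $p^{t-1}$-torsion. Lemma \ref{lem:had} gives
\begin{equation}\label{eq:gain}
\deg s'-\deg h=\#\{i:\sigma_i\ge t\}\le H/t\le k/d.
\end{equation}

\smallskip\emph{Step 3: returning to small integer polynomials.}
For $i=1,2$, let $P_i\in p^{-t}\Z[x]$ be the expansion of $u_i/p^{t-1}$ modulo $q$ given by Lemma \ref{lem:exp}. Division by $q$ shows that
\[ P_i-u_i/p^{t-1}\in\Z_p[x]+p^{-t}q\,\Z_p[x]. \]
By \eqref{eq:small}, the image of $gP_i$ in $\cB[1/p]$ lies in $y_i+p\cB$.

The polynomial $EP_i$ has the form $w_0\sum c_{j,e}\xi_jw^{[e]}$. It lies in $\cR[1/p]$, and by (W2) its image in $\cB'[1/p]$ is integral. Let $W_i=EP_i-\rho$, with $\rho\in\Gamma$ given by (R2), and put
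\[ z_i=gW_i\bmod f. \]
By (R1), $z_i\in\Z[1/p][x]$. Its images in $\cB[1/p]$ and $\cB'[1/p]$ are integral, so $z_i\in\Z[x]$. Its image in $\cB$ lies in $Ey_i+p\cB$, so $\gcd(s,\bar z_1,\bar z_2)=s'$. Finally $\|z_i\|\le n\|f\|\|g\|$.

To compute $z_i$, we evaluate the sum $\sum c_{j,e}\xi_jw^{[e]}$ by Lemma \ref{lem:KU}(a), at dyadic approximations within $2^{-d^2\tau}$ of the $\eta$'s and $w$'s modulo $f$. This costs $O^*(S)$, and by (W1) the error is at most $2^{O(d\tau)-d^2\tau}$. This is accurate enough to choose $\rho$, and then to obtain $z_i$ by rounding to the nearest integers.

\smallskip\emph{Step 4: forming the new pair.}
By \eqref{eq:mu} we find $\mu$ with $\gcd(s,\bar z_1+\mu\bar z_2)=s'$. By \eqref{eq:mu} again we find $\mu'$ such that $z=z_1+\mu z_2+\mu'g$ satisfies
\[ \gcd(\bar f,\bar z)=\gcd(\bar f,\bar g,\bar z_1+\mu\bar z_2)=s'. \]
Only $\mu'\bmod p$ matters here, so we may take $pn\|f\|<\mu'\le pn\|f\|+p$. Now $z\equiv g\,(\mu'+W_1+\mu W_2)\pmod f$. The complex roots of $f$ lie in the unit disc, so $|W_1+\mu W_2|\le pn\|f\|<\mu'$ at each of them. The factor $\mu'+W_1+\mu W_2$ is thus invertible modulo $f$ over $\Q$, and $\gcd(f,z)=h$.

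The pair $(f,z)$ satisfies (P1). We prepare it by Lemma \ref{lem:prep}(a), and \eqref{eq:gain} bounds its excess.
\end{proof}

We now drop the assumptions on $n$ and $\tau$.

\begin{theorem}\label{thm:gcd}
Fix $\epsilon>0$. Let $f,g\in\Z[x]$ be nonzero, of degree at most $n$, with coefficients bounded by $2^\tau$, where $n,\tau\ge1$. Their gcd, the two cofactors, and the squarefree factorization of the primitive part of $f$ can be computed deterministically in
\[ O\bigl((n^2+n\tau)^{1+\epsilon}\bigr) \]
bit operations on a random access machine.
\end{theorem}
Up to the $\epsilon$, this is the cost of the randomized algorithms of \cite{GG,Sch88}. For $\tau\ge n$ it is almost linear in the size $n\tau$ of the input.
\begin{proof}
Contents are computed by integer gcds at cost $\Ot(n\tau)$, so it is enough to find the gcd over $\Q$. We may assume $n=\deg f\ge\deg g$ and $n\ge2$. We increase $\tau$ to $n\log_2(2n)$ if necessary, which keeps $S=\Ot(n^2+n\tau)$.

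Lemma \ref{lem:prep}(b) gives a prepared pair, whose excess is at most $k=n$. We apply Lemma \ref{lem:stage} and replace $k$ by $\lfloor k/d\rfloor$, until $k=0$. Since $d^m\ge S>n$, there are at most $m$ rounds. The norms therefore stay $2^{O(\tau)}$, and the total cost is $O^*(S)$.

For the last pair, $\tilde s=h$. By Gauss's lemma $f_nh$ has integer coefficients, and $\|f_nh\|\le2^n|f_n|$ because its roots lie in the unit disc. Hensel lifting of $s$ to $O(\tau)$ bits gives it exactly. We undo the change of variable and take the primitive part. The cofactors have $O(n+\tau)$-bit coefficients by Mignotte's bound \cite[Section 6.6]{GG}, so Kronecker substitution gives them by integer division. Choosing $m$ large in terms of $\epsilon$ yields the announced cost.

For the squarefree factorization $\prod_jF_j^j$ of a primitive polynomial we use Yun's algorithm \cite{Yun}. After a first gcd with the derivative, it computes gcds and cofactors of the pairs
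\[ v_i=\prod_{j\ge i}F_j,\qquad\sum_{j>i}(j-i)F_j'\,v_i/F_j. \]
These have $O(n+\tau)$-bit coefficients by Mignotte's bound, and $\sum_i\deg v_i\le n$. The total cost is thus $\sum_iO\bigl(((n+\tau)\deg v_i)^{1+\epsilon}\bigr)=O((n^2+n\tau)^{1+\epsilon})$.
\end{proof}

\section{Number of primes for the minimal polynomial}
Let $A\in\Z^{n\times n}$ have entries bounded by $B\ge2$, and let $C_A$ be its characteristic polynomial. Its coefficients have $O(n\log(nB))$ bits \cite{Dumas}. If $A$ is diagonalizable over $\mathbb C$, then $\minpoly_A=C_A/\gcd(C_A,C_A')$. For a general matrix, the next lemma provides a replacement for $C_A'$.

\begin{lemma}\label{lem:min}
Let $M>(2nB)^n$ be a product of distinct primes. Let $u,v\in\Z^n$ be such that, modulo each $p\mid M$, the sequence $(u^tA^iv)_{i\ge0}$ has the same minimal polynomial as the matrix $A\bmod p$. Then
\[ \minpoly_A=C_A\big/\gcd\bigl(C_A,\ u^t\adj(xI-A)\,v\bigr). \]
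\end{lemma}
\begin{proof}
The right-hand side $\Pi$ is the minimal polynomial of the integer sequence $(u^tA^iv)$. It is monic, has integer coefficients, and divides $\minpoly_A$. It annihilates the sequence modulo each $p\mid M$, so $\Pi(A)\equiv0\pmod M$. Now $\Pi(A)$ is a product of at most $n$ matrices $A-\alpha I$, where $\alpha$ is an eigenvalue. Each has spectral norm at most $2nB$. The entries of $\Pi(A)$ are therefore less than $M$ in absolute value, and $\Pi(A)=0$.
\end{proof}

\begin{theorem}\label{thm:min}
Fix $\epsilon>0$. The polynomial $\minpoly_A$ can be computed deterministically from one Frobenius form with transformation matrix and one Krylov sequence modulo each of the first primes, up to a product of $O(n\log(nB))$ bits, whether they are lucky or not. The remaining work takes $O((n^2\log B)^{1+\epsilon})$ bit operations on a random access machine. If $A$ is diagonalizable over $\mathbb C$ and $C_A$ is known, this last cost is enough by itself.
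\end{theorem}
\begin{proof}
Take the first primes until their product $M$ exceeds $(2nB)^n$. Modulo each of them, compute a Frobenius basis with the deterministic algorithm of \cite{Sto01}. Let $v_p$ be the generator of the largest companion block, of size $\delta$ say, and let $u_p$ be the last coordinate form of this block. The sequence $(u_p^tA^iv_p)$ starts with $\delta-1$ zeros followed by $1$. Its minimal polynomial therefore has degree $\delta$, and is that of $A\bmod p$. Chinese remaindering gives $u,v$ with entries in $[0,M)$ that satisfy the hypothesis of Lemma \ref{lem:min}.

The coefficients of $g=u^t\adj(xI-A)v$ are at most $n^2M^2(2nB)^n$, by Hadamard's bound on the circle $|x|=1$. Both $g$ and $C_A$ commute with reduction modulo every prime. Moreover $g$ is the polynomial part of $C_A\sum_{i<n}u^tA^iv\,x^{-i-1}$. Ordinary Chinese remaindering thus gives them from $O(n\log(nB))$ bits of primes. We conclude by Theorem \ref{thm:gcd} with $\tau=O(n\log(nB))$. In the diagonalizable case we apply that theorem to $C_A$ and $C_A'$.
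\end{proof}
For dense matrices the modular computations dominate, and the gain comes from Lemma \ref{lem:min}. Theorem \ref{thm:gcd} matters when $C_A$ is cheap. For example, the characteristic polynomial of a symmetric tridiagonal matrix is given by a product tree of $2\times2$ matrices in $\Ot(n^2\log B)$ bit operations. Its minimal polynomial now costs $O((n^2\log B)^{1+\epsilon})$ deterministically, where subresultants give $\Ot(n^3\log B)$.

\section{Conclusion}
Up to an arbitrarily small loss in the exponent, the known randomized bounds for gcds and squarefree factorizations of integer polynomials can be reached without randomness. The number of primes suggested by Hadamard's bound also suffices, up to a constant factor, for the minimal polynomial of any integer matrix.

These results are asymptotic. The constants grow quickly as $\epsilon$ decreases, and we claim no practical speed-up. The $\epsilon$ and the need for random access both come from Lemma \ref{lem:KU}. We do not know whether a deterministic cost $\Ot(n^2+n\tau)$ is possible.

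\end{document}
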